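\documentclass{article}
\usepackage{booktabs}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\ob}{ob}
\DeclareMathOperator{\Ought}{Ought}
\DeclareMathOperator{\Least}{Least}
\newcommand{\To}{\Rightarrow}
\newcommand{\sys}[1]{\mathsf{#1}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{Least models and hidden anomalies for contrary-to-duty obligations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kjos-Hanssen described the least models of two subsystems of Carmo and Jones' axioms over one pair of contrary-to-duty oughts. We allow any list of oughts on a finite, explicitly listed set of worlds, and any of the 64 subsystems of 5(b)--(g), with 5(c) in its weak form. For 50 subsystems, membership in the least model is decidable in polynomial time. For 13 it is PSPACE-hard, and for the remaining one it is NP-hard.

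For the 32 subsystems containing 5(b) we describe the least models explicitly, and every consequence on $n$ worlds has a derivation of length $O(n^2)$. With all the axioms except 5(b), it is PSPACE-complete to decide whether oughts that respect a ranking of the worlds entail an obligation to avoid the best available world. The shortest derivation of such an anomaly can have length $2^{\Omega(n)}$.
\end{abstract}

\section{Introduction}
Kjos-Hanssen in 2026 \cite{KH26} derived an anomaly from axioms 5(b)(e)(f) of Carmo and Jones \cite{CJ97,CJ02,CJ13,CJ22} and proposed a further study of subsystems. For two subsystems, 5(b) and 5(b)(d)(f), he found the least model of a duty together with one contrary-to-duty obligation.

We determine how far such descriptions can be extended. Unless $\mathrm P=\mathrm{NP}$, exactly 50 of the 64 subsystems of 5(b)--(g), with weak 5(c), admit a description of their finite least models that covers all lists of oughts and can be evaluated in polynomial time. The other 14 all lack 5(b). They include the system obtained by dropping only 5(b), which can conceal an anomaly behind exponentially many steps of reasoning.

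\section{The dichotomy}
Fix a finite set $W$ of $n$ worlds and a function $\ob$ assigning a family of subsets of $W$ to each subset of $W$. We write $X\To Y$ for $Y\in\ob(X)$, and call this an \emph{obligation} with \emph{context} $X$ and \emph{content} $Y$. In this notation the axioms collected in \cite{KH26} read as follows.
\begin{itemize}
\item 5(a): $X\To\emptyset$ never holds.
\item 5(b): From $X\To Y$ infer $X\To Z$, if $X\cap Y=X\cap Z$.
\item 5(c$^-$): From $X\To Y$ and $X\To Z$ infer $X\To Y\cap Z$, if $X\cap Y\cap Z\ne\emptyset$. (The strong form 5(c) has no side condition.)
\item 5(d): From $X\To Y$ infer $Z\To (Z\setminus X)\cup Y$, if $Y\subseteq X\subseteq Z$.
\item 5(e): From $X\To Y$ infer $X'\To Y$, if $X'\subseteq X$ and $X'\cap Y\ne\emptyset$.
\item 5(f): From $X\To Y$ and $X'\To Y$ infer $X\cup X'\To Y$.
\item 5(g): From $X\To Y$ and $Y\To Z$ infer $X\To Y\cap Z$, if $X\cap Y\cap Z\ne\emptyset$.
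\end{itemize}
A \emph{system} is a subset $\Sigma$ of $\sys{bcdefg}$, written as a word, where $\sys c$ stands for 5(c$^-$).

The \emph{instances} of $\Ought(A\mid B)$ are the obligations $X\To A$ with $X\subseteq B$ and $X\cap A\neq\emptyset$. An ought holds if all its instances do. A \emph{derivation} from a list of oughts is a sequence of obligations, called lines, each of which is an instance or follows from earlier lines by a rule of $\Sigma$. The derivable obligations form the \emph{least model}. In each of them the content meets the context, so 5(a) holds automatically.

\begin{definition}
$\Least(\Sigma)$ is the following problem. Given $W$, a list of oughts, and sets $X,Y$, decide whether $X\To Y$ holds in the least model. All sets are given as lists of worlds.
\end{definition}

\paragraph{Least models with 5(b).}
Let the oughts be $\Ought(A_i\mid B_i)$, and put
\[
P_i=B_i\cap A_i,\qquad N_i=B_i\setminus A_i,\qquad G=\bigcup_i P_i,\qquad H=\bigcup_i N_i.
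\]
Oughts without instances can be discarded, and the least model of the empty list is empty. So we assume that the list and all the $P_i$ are nonempty.

A set $U$ \emph{dominates} a set $N$ if each world of $N$ lies in some $N_i$ with $P_i\cap U\ne\emptyset$. A \emph{filter step} replaces a set $U\subseteq B_i$ by $U\cap A_i$.

\begin{theorem}\label{explicit}
Assume $\sys b\in\Sigma$. Put $P=X\cap Y$ and $N=X\setminus Y$. Then $X\To Y$ holds in the least model if and only if $P\ne\emptyset$ and the condition in Table~\ref{tab} holds. In that case it has a derivation of length $O(n^2)$.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{rlp{8cm}}
\toprule
 & $\Sigma$ & Condition\\
\midrule
1 & $\sys{b[e]}$ & $P\subseteq P_i$ and $N\subseteq N_i$ for some $i$\\
2 & $\sys{bc[e]}$ & some $i$ has $X\subseteq B_i$ and $P\subseteq P_i$, and the sets $N_i$ for such $i$ cover $N$\\
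3 & $\sys{bg[ce]}$ & $P$ is reachable from $X$ by one or more filter steps\\
4 & $\sys{bd}$ & $P$ meets $P_i$ and $N\subseteq N_i$ for some $i$\\
5 & $\sys{bde}$ & $N\subseteq N_i$ for some $i$\\
6 & $\sys{bdf}$ & $P$ meets $G$ and dominates $N$\\
7 & $\sys{bcd[f]}$ & $X$ meets $G$ and dominates $N$\\
8 & $\sys{bdg[cf]}$ & $X$ meets $G$, and $N\subseteq H$\\
9 & $\Sigma\supsetneq\sys{bde}$ & $N\subseteq H$\\
10 & $\sys{bf}$ & $P\subseteq G$, and $P$ dominates $N$\\
11 & $\sys{bcf}$ & $P\subseteq G$, and $X\setminus\{w\}$ dominates $\{w\}\cup(X\setminus G)$ for each $w\in N$\\
12 & $\sys{bfg[c]}$ & $P\subseteq G$, $N\subseteq H$, and $X$ dominates $X\setminus G$\\
13 & $\sys{bef[cg]}$ & $P\subseteq G$ and $N\subseteq H$\\
\bottomrule
\end{tabular}
\caption{The 32 systems containing 5(b). Each bracketed letter is optional.}\label{tab}
\end{table}

For the pair $\Ought(A\mid W)$, $\Ought(B\mid W\setminus A)$ with $A\subseteq B$, rows 1 and 6 give the two models of \cite[Theorems 4 and 5]{KH26}. The table also covers conflicting oughts. Row 7 is related to the preferential reading of 5(a)--(d) due to Gabbay and Schlechta \cite{GS10}.

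\paragraph{A third repair.}
A \emph{grading} is a linear order on $W$, from best to worst. An \emph{anomaly} is an obligation $X\To Y$ such that the best world of $X$ is not in $Y$. An ought \emph{respects} the grading if none of its instances is an anomaly. The example in \cite{KH26} has four grades, which we call $1,2,3,4$. From $\{1,2\}\To\{1\}$ and $\{3,4\}\To\{3\}$ it derives $\{2,3,4\}\To\{3\}$ in $\sys{bef}$.

The two repairs proposed in \cite{KH17} give up 5(e) and 5(d), respectively. To block the four-grade example while keeping both 5(e) and 5(f), one must give up 5(b). This is a real option. On $W=[n]=\{1,\dots,n\}$, let $\ob(X)$ consist of the initial segments of $W$ that meet $X$. This model satisfies $\sys{cefg}$, has no anomaly, and satisfies the entire contrary-to-duty hierarchy $\Ought([k]\mid W\setminus[k-1])$, $1\le k\le n$.

Without 5(b), however, the wording of the oughts matters. If both of the four-grade oughts are given the content $\{1,3\}$, the anomaly returns. One would therefore like an analogue of Table~\ref{tab} with which to check a proposed list.

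\paragraph{The limit of description.}
Our main result identifies the systems for which an efficient check exists, assuming $\mathrm P\ne\mathrm{NP}$.

\begin{theorem}\label{main}
Call $\Sigma$ \emph{hard} if $\sys b\notin\Sigma$ and
\[
\sys{cf}\subseteq\Sigma,\quad\text{or}\quad \sys{fg}\subseteq\Sigma,\quad\text{or}\quad \Sigma\in\{\sys{dg},\sys{cdg}\}.
\]
\begin{enumerate}
\item For the 50 systems that are not hard, $\Least(\Sigma)$ is in $\mathrm P$.
\item $\Least(\sys{dg})$ is NP-hard. For the other 13 hard systems, $\Least(\Sigma)$ is PSPACE-hard.
\item For the 8 hard systems that contain $\sys e$ or omit $\sys g$, $\Least(\Sigma)$ is PSPACE-complete.
\end{enumerate}
\end{theorem}

Thus 5(b) is the only axiom whose removal from the full list produces a hard system. Hardness is not monotone even among systems without 5(b), since $\sys{cdg}$ lies between the tractable systems $\sys{cd}$ and $\sys{cdeg}$.

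\paragraph{Hidden anomalies.}
Asking only whether some anomaly occurs does not make the problem easier. The second part of the next theorem needs no assumption from complexity theory.

\begin{theorem}\label{hidden}
Assume $\sys{cef}\subseteq\Sigma\subseteq\sys{cdefg}$.
\begin{enumerate}
\item Given a grading and a list of oughts respecting it, it is PSPACE-complete to decide whether an anomaly is derivable.
\item For each $k\ge1$ there are $16k+7$ graded worlds and $O(k^2)$ oughts respecting the grading such that an anomaly is derivable, but every derivation of any anomaly has at least $2^k$ lines.
\end{enumerate}
\end{theorem}

In Theorems~\ref{main} and~\ref{hidden}, the lower bounds for systems containing $\sys{cf}$ also hold with the strong form of 5(c). All proofs are in the Appendix.

Rules with consistency checks like those in 5(c$^-$), 5(e) and 5(g) also occur in input/output logic \cite{MT01,PT18}, and the complexity of various input/output logics is studied in \cite{SR17,CR23}. Propositions are formulas in that setting, so coNP-hardness is inherited from classical logic. Here every side condition can be checked by inspection, and the hardness comes from the deontic rules alone.

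\section{Conclusion}
The least-model theorems of \cite{KH26} extend to all finite lists of oughts and all systems containing 5(b). They cannot be extended in an efficiently checkable form to the third repair $\sys{cefg}$ unless $\mathrm P=\mathrm{PSPACE}$. Two questions remain.
\begin{itemize}
\item What is the exact complexity of $\sys{dg}$, $\sys{cdg}$ and the four systems $\sys{fg[cd]}$? We have only the lower bounds above and the exponential time bound obtained by listing all derivable obligations.
\item Which systems stay tractable when single obligations, as well as oughts, are allowed as assumptions?
\end{itemize}

\section{Acknowledgments}
The study of least models for these axioms is due to Kjos-Hanssen \cite{KH26}, as is the use of 5(f) followed by 5(e) that finishes our anomaly. The circuits of Definition~\ref{circuit} are a simple form of the hypothetical rules studied by Bonner \cite{B90}. Unlike the results of \cite{KH26}, ours have not been checked in a proof assistant.

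\appendix
\section{Details of the upper bounds}

A sequence of filter steps that applies to $U$ also applies to every subset of $U$. Hence, for $T\subseteq U$, there is a least set that contains $T$ and is reachable from $U$. We call it the \emph{greedy outcome} for $T$. It is found in polynomial time by applying steps with $T\subseteq A_i$ until nothing changes.

\begin{proof}[Proof of Theorem~\ref{explicit}]
By 5(b), an obligation depends only on the disjoint sets $P\ne\emptyset$ and $N$. Write it as $P/N$. The instances are described by row 1. Up to a bounded number of uses of 5(b), the rules become:
\begin{itemize}
\item[$\sys c$:] $P/N$ and $P'/N'$ give $(P\cap P')/(N\cup N')$, if $P\cup N=P'\cup N'$;
\item[$\sys d$:] enlarge $P$;
\item[$\sys e$:] shrink $P$ and $N$;
\item[$\sys f$:] $P/N$ and $P'/N'$ give $(P\cup P')/(N\cup N')$;
\item[$\sys g$:] $P/N$ and $P'/N'$ give $(P\cap P')/(N\cup(P\cap N'))$, if $P\subseteq P'\cup N'\subseteq W\setminus N$.
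\end{itemize}
In each case the result must be a disjoint pair with nonempty first part.

\emph{Necessity.} Every row holds for the instances. We check that it is preserved by its rules. Rules $\sys c$ and $\sys g$ keep $X$, shrink $P$, and add to $N$ only worlds of $N'$. Rule $\sys d$ enlarges $P$ and $X$ and keeps $N$, rule $\sys e$ takes subsets, and rule $\sys f$ takes unions. This settles everything except row 3, and rule $\sys f$ in row 11.

In row 3, restrict the sequence of filter steps for $\sys e$, and concatenate the two sequences for $\sys c$ and $\sys g$. In row 11, let $w\in N$ and $X'=P'\cup N'$. We need $X'\setminus\{w\}$ to dominate $X'\setminus G$. If $w\in X'$, then $w\in N'$ and this is assumed. If $w\notin X'$, it holds because $X'$ dominates $N'\supseteq X'\setminus G$.

\emph{Sufficiency.} Row 1 is immediate. For rows 2 and 3, combine at most $n+1$ instances by $\sys c$ and by $\sys g$, respectively. For row 4, apply $\sys d$ to $(P\cap P_i)/N$. For row 5, apply $\sys e$ to $(W\setminus N)/N$, which row 4 provides.

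For row 6, row 4 gives $P/\emptyset$ and $P/\{w\}$ for $w\in N$, and we use $\sys f$. For row 7, it gives $X/\emptyset$ and $(X\setminus\{w\})/\{w\}$ for $w\in N$, and we use $\sys c$.

For row 8, suppose $Q$ meets $G$, $w\in Q\cap H$ and $Q\ne\{w\}$. Row 4 gives $Q/\emptyset$ and $(W\setminus\{w\})/\{w\}$, so $\sys g$ gives $(Q\setminus\{w\})/\{w\}$. Another use of $\sys g$ then moves $w$ to the right in any pair with first part $Q$. Start with $X/\emptyset$ and move the worlds of $N$ one at a time, leaving a world of $G$ until last if $P\cap G=\emptyset$. For row 9, repeat the argument for row 6, 7 or 8, using row 5 in place of row 4.

For row 10, apply $\sys f$ to instances $\{y\}/\emptyset$ and $\{y\}/\{w\}$ with $y\in P$ and $w\in N$. In rows 11 and 12, row 10 gives $(X\cap G)/(X\setminus G)$. In row 11 it also gives this pair with any one $w\in N\cap G$ moved to the right, and we use $\sys c$. In row 12, move the worlds of $N\cap G$ as in row 8, using $Q/\emptyset$ and $(G\setminus\{w\})/\{w\}$ from row 10. For row 13, restrict the latter pairs to $P/\{w\}$ for $w\in N$, and combine them with $P/\emptyset$ by $\sys f$.

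Each of these derivations has $O(n)$ stages of length $O(n)$.
\end{proof}

For the rest of this section, $\sys b\notin\Sigma$. As in \cite{KH26}, a set $K$ is \emph{self-obligatory} if $K\To K$.

\begin{lemma}\label{ceg}
Assume $\Sigma\subseteq\sys{ceg}$. The least model satisfies 5(e). In polynomial time one can decide membership in it, list the minimal members of a given $\ob(X)$, and list the minimal self-obligatory sets.
\end{lemma}
\begin{proof}
A \emph{start set} for $X$ is an $A_i$ with $X\subseteq B_i$ or, if $\sys c\in\Sigma$, an intersection of one or more such sets. Consider the obligations $X\To Y$ in which $Y$ meets $X$ and is a start set or, if $\sys g\in\Sigma$, is reachable from one by filter steps. They are derivable, include the instances, and are closed under $\sys e$.

If $\sys c\in\Sigma$ they are closed under $\sys c$: intersect the start sets and concatenate the steps. If $\sys g\in\Sigma$ they are closed under $\sys g$, because the oughts used for $Y\To Z$, including those in its start set, can be applied to $Y$ as filter steps. So they form the least model.

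For $T$ meeting $X$, take the sets $A_i\supseteq T$ with $X\subseteq B_i$. If there are any and $\sys c\in\Sigma$, replace them by their intersection. If $\sys g\in\Sigma$, pass to greedy outcomes for $T$. The resulting sets lie in $\ob(X)$, and every member of $\ob(X)$ containing $T$ contains one of them. Taking $T=Y$ decides membership. Taking $T=\{y\}$ for all $y\in X$ finds the minimal members.

Let $K$ be minimal self-obligatory and let $y\in K$. If $\sys c\notin\Sigma$, then $K$ is some $A_i$ or, if $\sys g\in\Sigma$, its greedy outcome for $\{y\}$. If $\sys c\in\Sigma$, let $\varphi(X)$ be the least member of $\ob(X)$ containing $y$, for $y\in X$. By 5(e), $\varphi$ is defined and monotone on the sets between $\{y\}$ and $K$, and $\varphi(K)\subseteq K$. Its iterates on $\{y\}$ therefore increase to a self-obligatory subset of $K$, which must be $K$. In both cases there are polynomially many candidates to test.
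\end{proof}

Let $\ob'$ be the least model for $\Sigma\setminus\{\sys d\}$. Call a set \emph{large} if it contains a set that is self-obligatory in $\ob'$. If $\sys d\in\Sigma$, then $Y\To Y$ is derivable for every large $Y$.

\begin{lemma}[proof uses Lemma~\ref{ceg}]\label{seven}
Assume $\Sigma\in\{\sys f,\sys{ef},\sys d,\sys{de},\sys{df},\sys{def},\sys{cd}\}$. Then $\Least(\Sigma)$ is in $\mathrm P$.
\end{lemma}
\begin{proof}
Let $X$ meet $Y$, and put $N=X\setminus Y$. In $\sys{ef}$, the obligation $X\To Y$ is derivable exactly when $X$ is covered by the $B_i$ with $A_i=Y$. In $\sys f$ the same holds, using only those $i$ for which $X$ meets $P_i$. In the other five systems, we claim that the least model consists of $\ob'$ and the following \emph{extra} obligations. When $\sys e\notin\Sigma$, these are also required to satisfy $Y\subseteq X$.

\emph{Systems $\sys d$ and $\sys{de}$:} some $i$ has $A_i\subseteq Y\cap B_i$ and $N\subseteq B_i$. These follow from the instance $A_i\cup N\To A_i$. They are closed under the rules, and they include every instance to which $\sys d$ applies.

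\emph{Systems $\sys{df}$ and $\sys{def}$:} $Y$ is large, and $N$ is covered by those $B_i$ for which $A_i$ is a large subset of $Y$. For such an $i$ and $w\in N\cap B_i$, combine $A_i\To A_i$ with $P_i\cup\{w\}\To A_i$ by $\sys f$, and obtain $Y\cup\{w\}\To Y$ by $\sys d$. Together with $Y\To Y$, these give $Y\cup N\To Y$, and hence $X\To Y$. The extra obligations are closed under the rules. They include every member of $\ob'$ with large content, hence every member of $\ob'$ to which $\sys d$ applies or which $\sys f$ can combine with an extra obligation. Largeness is easy to test, since every content in $\ob'$ is an $A_i$.

\emph{System $\sys{cd}$:} $X$ is large, and $N$ is covered by those $N_i$ for which $X_i=(X\cap P_i)\cup(N\cap N_i)$ is large and meets $P_i$. For such an $i$, we get $X_i\To X\cap P_i$ by $\sys c$, and then $X\To X\setminus(N\cap N_i)$ by $\sys d$. Intersecting these with $X\To X$ gives $X\To Y$. Since $X_i$ grows with $X$ and $N$, the extra obligations are closed under $\sys c$ and $\sys d$. If $X$ is large and $X\To A_i$ is an instance, then $X\To X\cap A_i$ is extra, with $X_i=X$. This handles uses of $\sys c$ with one premise in $\ob'$. It also shows that a member of $\ob'$ with $Y\subseteq X$ is extra, since then $Y$ is self-obligatory in $\ob'$ by Lemma~\ref{ceg}.
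\end{proof}

\begin{lemma}\label{height}
Assume $\Sigma\subseteq\sys{cdf}$ or $\sys{ef}\subseteq\Sigma\subseteq\sys{cefg}$. Then $\Least(\Sigma)$ is in PSPACE.
\end{lemma}
\begin{proof}
The \emph{height} of a derivable obligation is the least height of a derivation tree for it. A polynomial bound on heights suffices, as we can then search depth first.

For $\Sigma\subseteq\sys{cdf}$, a premise different from the conclusion has a smaller context, or the same context and a larger content. So heights are at most $(n+1)^2$.

In the other systems, the content of every premise contains that of the conclusion. Fix $Y$, and suppose that all derivable obligations with content properly containing $Y$ have height at most $h$. Let $U_j$ be the union of those $X$ for which $X\To Y$ has height at most $j$. By $\sys f$ and $\sys e$, the obligation $X\To Y$ has height at most $j+n+1$ whenever $X\subseteq U_j$ meets $Y$. Some $j$ with $h\le j\le h+n(n+2)$ has $U_j=U_{j+n+2}$. Then no obligation with content $Y$ has height exactly $j+n+2$, and consequently none has greater height. Downward induction on $|Y|$ gives the bound $O(n^3)$.
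\end{proof}

\begin{lemma}[proof uses Lemmas~\ref{ceg} and~\ref{height}]\label{elim}
Assume that $\Sigma$ contains $\sys{cde}$ or $\sys{deg}$. Then $\Least(\Sigma)$ is in $\mathrm P$ if $\sys f\notin\Sigma$, and in PSPACE otherwise.
\end{lemma}
\begin{proof}
Extend the list of oughts by the following rules, updating $\ob'$ each time, until nothing new can be added.
\begin{enumerate}[(i)]
\item Add $\Ought(W\setminus\{w\}\mid W)$ if $\ob'$ contains some $X\To Z$ with $w\in X\setminus Z$, where either $X$ is large, or $\sys f\in\Sigma$ and $Z$ is large.
\item Add $\Ought(Y\mid Y)$ if $Y$ is large and $|Y|\le2$ or $|Y|\ge n-1$.
\end{enumerate}
These oughts already hold in the least model for $\Sigma$. For (ii), use $\sys d$ and $\sys e$. For (i), we have $X\To X\cap Z$ by $\sys c$ or $\sys g$ in the first case, and $X\cup Z\To Z$ by $\sys f$ in the second. Rule $\sys e$ then gives $K\cup\{w\}\To K$ for some $K\not\ni w$, and we finish with $\sys d$ and $\sys e$.

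There are $O(n^2)$ additions. If $\sys f\in\Sigma$, the conditions can be tested in polynomial space by Lemma~\ref{height}. Otherwise Lemma~\ref{ceg} tests them in polynomial time. Indeed, by $\sys e$ we may assume in (i) that $X=K\cup\{y,w\}$, with $K$ minimal self-obligatory and $y\in Z$, and we may take $Z$ minimal in $\ob'(X)$.

At the end, let $D$ be the set of $w$ for which $\Ought(W\setminus\{w\}\mid W)$ is on the list. Let $E$ consist of all $X\To Y$ such that $Y$ is large, $X$ meets $Y$, and $X\setminus Y\subseteq D$. These are derivable: start from $X\To X\cup Y$ and remove the worlds of $X\setminus Y$ one at a time by $\sys c$ or $\sys g$. It remains to show that $\ob'\cup E$ is closed under $\Sigma$.

First, if $Y$ is large, $w\in D$ and $Y\ne\{w\}$, then $Y\setminus\{w\}$ is large. To see this, take $K\subseteq Y$ self-obligatory in $\ob'$. By (ii) we may assume $K\ne\{w\}$. Then $K\To K\setminus\{w\}$ in $\ob'$, so $K\setminus\{w\}$ is self-obligatory by $\sys e$. Together with (i), this shows that every member of $\ob'$ with large context lies in $E$.

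The family $E$ is closed under $\sys d$, $\sys e$ and $\sys f$. A member of $\ob'$ to which $\sys d$ applies has large context by $\sys e$, so it lies in $E$. If $\sys f\in\Sigma$, a member of $\ob'$ with large content lies in $E$ by (i). This settles $\sys d$, $\sys e$ and $\sys f$.

If $\sys c\in\Sigma$, then $E\subseteq\ob'$. For if $X\To Y$ is in $E$, then $X\To W$ and all $X\To W\setminus\{w\}$ with $w\notin Y$ are instances of oughts on the list.

Finally, let $\sys g\in\Sigma$ be applied to $X\To Y$ and $Y\To Z$, not both in $\ob'$. Then $Y$ is large or the second premise lies in $E$, so $Y\setminus Z\subseteq D$. If the first premise is in $E$, so is the conclusion, since $Y\cap Z$ is large. If it is in $\ob'$, we remove the worlds of $Y\setminus Z$ one at a time within $\ob'$.
\end{proof}

\section{Details of the lower bounds}

\begin{definition}\label{circuit}
A \emph{circuit} has gates $1,\dots,m$, of which a nonempty proper initial segment $\Lambda$ are \emph{inputs}. Every other gate $v$ has a family $\mathcal S(v)$ of nonempty subsets of $[v-1]$, its \emph{supports}, and a \emph{veto} $V(v)\subseteq\Lambda$ of size at most one. For inputs, put $\mathcal S(v)=\{\emptyset\}$ and $V(v)=\emptyset$. We require that $V(m)=\emptyset$, and that gates with nonempty veto occur only in supports of size one.

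Let $L\subseteq\Lambda$. For an input $v$, write $L\models v$ if $v\in L$. For any other gate, write $L\models v$ if there is $S\in\mathcal S(v)$ with $L\setminus V(v)\models u$ for all $u\in S$.
\end{definition}

The relation $\models$ is monotone in $L$, and $\emptyset\models v$ never holds.

\begin{lemma}\label{qbf}
It is PSPACE-hard to decide whether $\Lambda\models m$.
\end{lemma}
\begin{proof}
Truth of closed prenex quantified Boolean formulas with a matrix in conjunctive normal form is PSPACE-complete \cite{SM73}. Take the literals as inputs. Give each clause a gate whose supports are the singletons of its literals. Give the matrix a gate whose only support is the set of clause gates.

Treat the quantifiers from the inside out. Let $u$ be the current gate. For each literal $\ell$ of the next variable, add a gate with support $\{u\}$ and veto $\{\ell\}$, and then a gate $u_\ell$ supported by that gate alone. Add one more gate, whose supports are $\{u_\ell\}$ and $\{u_{\neg\ell}\}$ for an existential quantifier, and $\{u_\ell,u_{\neg\ell}\}$ for a universal one. There are no other vetoes.

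Suppose $L$ consists of the true literals of an assignment to the untreated variables and both literals of every treated variable. By induction, $L$ satisfies the current gate exactly when the current subformula is true.
\end{proof}

In the next three lemmas we fix a circuit and construct an obligation that is derivable if and only if $\Lambda\models m$.

\begin{lemma}[proof uses Lemma~\ref{qbf}]\label{cf}
Assume $\sys{cf}\subseteq\Sigma\subseteq\sys{cdefg}$. Then $\Least(\Sigma)$ is PSPACE-hard, with either form of 5(c).
\end{lemma}
\begin{proof}
The content of an obligation will record which gates were used to derive it. The worlds are $\omega,x,p$ and $r_v,y_v$ for $v\in[m+1]$. For nonempty $M\subseteq[m+1]$ put
\[
\code M=\{\omega,p\}\cup\{r_v\mid v\notin M\}\cup\{y_v\mid v\ge\max M\},
\]
so that $\code M\cap\code{M'}=\code{M\cup M'}$. Let $F=\code{[m+1]}$ and $C_w=\{x,y_1,\dots,y_w\}$. Put $I_w=\{w\}$ for $w\le m$, and put $I_{m+1}=[m+1]\setminus\{m\}$ and $V(m+1)=\emptyset$.

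A \emph{block} is a set $\{u\}\cup S$ with $S\in\mathcal S(u)$. It is a \emph{$w$-block} if it is contained in $[w-1]\setminus V(w)$. With $T$ ranging over the $w$-blocks, the oughts are
\begin{align*}
&\Ought(\code{I_w}\mid C_w) && (w\le m+1),\tag{A1}\\
&\Ought(\code T\mid\{y_w\}) && (w\le m+1),\tag{A2}\\
&\Ought(\code{T\cup\{w\}}\mid C_w\setminus\{x\}) && (w\le m).\tag{A3}
\end{align*}
The query is $C_{m+1}\To F$.

\emph{From the circuit to a derivation.} We show by induction that if $L\models w$, then $C_w\To\code M$ is derivable for some union $M$ of blocks with $\max M=w$ and $M\cap\Lambda\subseteq L$. For an input use (A1). Otherwise take a support $S$ witnessing $L\models w$, and sets $M_u$ for $L\setminus V(w)\models u$, $u\in S$. Each $M_u$ is a union of $w$-blocks. We derive in turn
\begin{align*}
\{y_w\}&\To\code{M_u} &&\text{by (A2) and $\sys c$},\\
C_u\cup\{y_w\}&\To\code{M_u} &&\text{by $\sys f$},\\
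C_u\cup\{y_w\}&\To\code{M_u\cup I_w} &&\text{by (A1) and $\sys c$},\\
C_w\setminus\{x\}&\To\code{M_u\cup I_w} &&\text{by (A3) and $\sys c$},\\
C_w&\To\code{M_u\cup I_w} &&\text{by $\sys f$}.
\end{align*}
Intersecting over $u\in S$ completes the induction, since the resulting set contains the block $\{w\}\cup S$. If $\Lambda\models m$, the first three lines with $u=m$ and $w=m+1$ give the query.

\emph{From a derivation to the circuit.} Every line has the form $X\To\code M$ with $X\subseteq C_{m+1}$. Rules $\sys d$ and $\sys g$ never apply, because $\omega$ is in every content and in no context. Since $X$ meets $\code M$, the world $y_w\in X$ of largest index lies in $\code M$. So the side condition of 5(c$^-$) always holds.

Call $M\subseteq[m]$ \emph{sound} if $M\cap\Lambda\models u$ for all $u\in M$. Unions of sound sets are sound. A sound set stays sound when its maximum is removed, since the inputs come first. We prove that every line satisfies the following.
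\begin{enumerate}[(1)]
\item If $y_w\in X\cap\code M$, then $M$ is a union of sets each of which is a $w$-block or $I_w$.
\item If $x\in X$ and $v=\max M\le m$, then either $M$ is sound, or $M\setminus\{v\}$ is sound and disjoint from $V(v)$.
\item If $x\in X$ and $m,m+1\in M$, then $\Lambda\models m$.
\end{enumerate}
Conditions (1) and (2) imply:
\begin{equation}\tag{$*$}
\text{if $x,y_w\in X$ and $w>v=\max M$, then $M$ is sound.}
\end{equation}
Indeed, $M$ is then a union of blocks, and a block containing $v$ must be $\{v\}\cup S$ with $S\in\mathcal S(v)$. Suppose the second alternative in (2) holds. If $v$ is an input, then $M\cap\Lambda\models v$ trivially. Otherwise $M\cap\Lambda$ misses $V(v)$ and satisfies every $u\in S$, so again it satisfies $v$.

The instances satisfy (1)--(3). Rules $\sys e$ and $\sys f$ preserve them, since each hypothesis concerns a single world of $X$. Now apply $\sys c$ to $X\To\code M$ and $X\To\code{M'}$. Condition (1) is preserved. Suppose $x\in X$, let $y_w\in X$ have largest index, and put $v=\max(M\cup M')\le w$.
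\begin{itemize}
\item If $v<w$, then $M$ and $M'$ are sound by ($*$), and so is their union.
\item If $v=w\le m$, then $M\setminus\{w\}$ and $M'\setminus\{w\}$ are sound by (2) or ($*$). They miss $V(w)$ by (1).
\item If $v=w=m+1$ and, say, $m\in M$, then $\Lambda\models m$ by (3) or ($*$).
\end{itemize}
This proves (1)--(3). Finally, apply (3) to the query.
\end{proof}

\begin{lemma}[proof uses Lemma~\ref{qbf}]\label{fg}
Assume $\sys{fg}\subseteq\Sigma\subseteq\sys{defg}$. Then $\Least(\Sigma)$ is PSPACE-hard.
\end{lemma}
\begin{proof}
The worlds are $z$, $r_1,\dots,r_m$, $s_0,\dots,s_m$, and $a_\ell$ for $\ell\in\Lambda$. For $0\le v\le m$, a set $R$ of gates below $v$, and $L\subseteq\Lambda$, put
\[
\code{v,R,L}=\{z\}\cup\{s_w\mid w\ge v\}\cup\{r_w\mid w>v\text{ or }w\in R\}\cup\{a_\ell\mid\ell\notin L\}.
\]
Here $R$ lists the gates still to be verified and $L$ the inputs used so far. Let $D_v=\code{v,\emptyset,\emptyset}\setminus\{s_v\}$. Let $z_v=a_\ell$ if $V(v)=\{\ell\}$, and $z_v=z$ if $V(v)=\emptyset$. For $v\in[m]$, $S\in\mathcal S(v)$ and $\ell\in\Lambda$, the oughts are
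\begin{gather*}
\Ought(\code{v,S,\{v\}\cap\Lambda}\mid\{r_v,z_v\}),\tag{B1}\\
\Ought(\code{v,\emptyset,\emptyset}\mid D_v),\tag{B2}\\
\Ought(\code{0,\emptyset,\{\ell\}}\mid D_0).\tag{B3}
\end{gather*}
The query is $\{r_m,z\}\To\code{m,\emptyset,\Lambda}$.

\emph{From the circuit to a derivation.} By (B3) and $\sys g$, we can enlarge $L$ in any line $X\To\code{v,R,L}$ with $v\ge1$, as long as the content still meets $X$. We claim that if $L\models v$ and $L\cap V(v)=\emptyset$, then
\[
X\To\code{v,\emptyset,L}\quad\text{whenever}\quad\{z,z_v,r_v\}\subseteq X\subseteq D_v\cup\{r_v\}.
\]
The context $X\setminus\{r_v\}$ is handled by (B2) and enlargement. By $\sys f$, it remains to handle the context $\{r_v,z_v\}$. For an input, use (B1) and enlargement.

Otherwise start from (B1) for a witnessing support $S$, and treat the $u\in S$ in increasing order. When $u$ is reached, the content is $Y=\code{v,R,L'}$ with $\min R=u$ and $L'\subseteq L$. It contains $z_u$, because either $z_u=z$, or $S=\{u\}$ and $L'=\emptyset$. By induction $Y\To\code{u,\emptyset,L\setminus V(u)}$, so $\sys g$ removes $u$ from $R$. The side condition holds because $z_v$ stays in the content. When $R$ is empty, enlarge $L'$ to $L$.

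\emph{From a derivation to the circuit.} We show that every line has the form $X\To\code{v,R,L}$ with $X\subseteq D_v\cup\{r_v\}$ (just $D_0$ if $v=0$), and satisfies the following.
\begin{enumerate}[(1)]
\item If $R\ne\emptyset$, then $X\subseteq\{r_v,z_v\}$, and some $S\in\mathcal S(v)$ has $R\subseteq S$ and $L\models u$ for all $u\in S\setminus R$.
\item If $R=\emptyset$ and $r_v\in X$, then $L\models v$.
\end{enumerate}
This holds for the instances and is preserved by $\sys e$ and $\sys f$. Rule $\sys d$ never applies, since $s_v\notin X$.

In a use of $\sys g$, let the second premise be $\code{v,R,L}\To\code{u,R',L'}$. Its context contains $s_v$, so $u<v$, and $R'=\emptyset$ by (1). Also $R$ contains no gate below $u$. The conclusion is therefore
\[
X\To\code{v,R\setminus\{u\},L\cup L'}.
\]
If $u\in R$, then $L'\models u$ by (2). By monotonicity, only the case $R=\{u\}$ needs more attention. There $X\subseteq\{r_v,z_v\}$, so the side condition of $\sys g$ puts $z_v$ in the new content. Hence $L\cup L'$ misses $V(v)$ and satisfies every gate of a support of $v$. It follows that $L\cup L'\models v$. Finally, apply (2) to the query.
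\end{proof}

\begin{lemma}[proof uses Lemma~\ref{qbf}]\label{cdg}
$\Least(\sys{cdg})$ is PSPACE-hard.
\end{lemma}
\begin{proof}
Let $W$ be the disjoint union of $\{\omega\}$, $K_0=\{t,r_1,\dots,r_m\}$, and the sets $K_\ell=\{a_\ell,p_\ell,q_\ell\}$ for $\ell\in\Lambda$. Let $J$ consist of all the $p_\ell$ and $q_\ell$. Put
\begin{align*}
A(M)&=W\setminus(\{r_v\mid v\in M\}\cup\{q_\ell\mid\ell\in\Lambda\}),\\
B(S,V)&=\{r_u\mid u\notin S\}\cup\{a_\ell\mid\ell\notin V\}.
\end{align*}
For $\ell\in\Lambda$, $v\notin\Lambda$ and $S\in\mathcal S(v)$, the oughts are
\begin{gather*}
\Ought(K_0\mid K_0\cup J),\tag{C1}\\
\Ought(K_\ell\mid K_\ell\cup\{t,r_\ell\}),\tag{C2}\\
\Ought(A(\{v\})\mid B(S,V(v))),\tag{C3}\\
\Ought(A([m])\mid B(\{m\},\emptyset)).\tag{C4}
\end{gather*}
Let $X_L=K_0\cup\bigcup_{\ell\in L}K_\ell$. The query is $X_\Lambda\To\{a_\ell\mid\ell\in\Lambda\}$.

\emph{From the circuit to a derivation.} Say that a nonempty $L$ \emph{removes} $N$ if $X_L\To Y$ is derivable for some $Y\subseteq X_L\setminus N$ containing all $a_\ell$ with $\ell\in L$. Removed sets are closed under union by $\sys c$, and they remain removed for larger $L$ by $\sys d$. By (C1), (C2) and $\sys d$, the set $L$ removes $J$, and removes $\{t,r_\ell\}$ for $\ell\in L$.

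It follows by induction that $L$ removes $\{r_v\}$ whenever $L\models v$. Indeed, if $v\notin\Lambda$ has witnessing support $S$, then $L\setminus V(v)$ is nonempty and removes $J\cup\{t\}\cup\{r_u\mid u\in S\}$. The corresponding $Y$ lies in $B(S,V(v))$, so we can apply (C3) and $\sys g$. If $\Lambda\models m$, the same argument with (C4) gives the query.

\emph{From a derivation to the circuit.} Assume $\Lambda\not\models m$, and put $L(X)=\{\ell\mid a_\ell\in X\}$. Call $X\To Y$ \emph{regular} if $\emptyset\ne Y\subseteq X$, the context $X$ contains some $K_i$ with $i\in\{0\}\cup\Lambda$, and $N=X\setminus Y$ satisfies:
\begin{itemize}
\item $N\subseteq K_0\cup J$;
\item if $N$ meets $J$, then $K_0\subseteq X$;
\item if $N$ meets $K_0$, then $K_\ell\subseteq X$ for some $\ell\in\Lambda$;
\item if $r_v\in N$, then $L(X)\models v$.
\end{itemize}
These conditions survive enlarging $X$ and taking unions of sets $N$. So regular obligations are closed under $\sys c$, $\sys d$ and $\sys g$. Moreover:
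\begin{quote}
($\dagger$) If $X\To Y$ is regular and $Y\To A$ is an instance, then $X\To Y\cap A$ is regular.
\end{quote}
To prove ($\dagger$), note that $L(X)=L(Y)$. For (C1) this set is empty, so $K_0\subseteq X$, as required. For (C2) we have $K_0\not\subseteq Y$, so $X$ contains some $K_{\ell'}$ with $\ell'\in\Lambda$. Then $\ell'=\ell$, as required. For (C3) and (C4), $Y$ misses $J\cup\{t\}$, so the second and third conditions force $X$ to contain both $K_0$ and some $K_\ell$. In (C3), $L(X)$ then satisfies all $u\in S$ and misses $V(v)$, so $L(X)\models v$. Case (C4) would give $L(X)\models m$ and cannot occur.

Call an obligation \emph{flat} if it follows from instances by $\sys c$ alone. Its content is $K_i$, $A(M)$ or $K_i\cap A(M)$, with $M\ne\emptyset$. The content therefore contains $\omega$, $t$ or some $p_\ell$, and so is not a subset of $B(\emptyset,\emptyset)$. In the last two cases the context is a subset of $B(\emptyset,\emptyset)$. We claim that every line is regular or flat.

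A flat line to which $\sys d$ applies has content $K_i$, so it is regular by ($\dagger$) applied to $X\To X$. If $\sys c$ combines a regular and a flat line with context $X$, apply ($\dagger$) to $X\To X$ and each instance involved, and intersect. If $\sys g$ has a regular first premise and a flat second premise, again use ($\dagger$) and intersect.

It remains to consider $\sys g$ with a flat first premise $X\To Y$ and second premise $Y\To Z$. We show that $Y\subseteq Z$, so that nothing new is derived. If $Y\To Z$ is regular, then $Y$ contains some $K_i$. Hence $Y=K_i$, and regularity forces $Z=Y$. If $Y\To Z$ is flat, its instances come from (C1) or (C2). Then $\omega\notin Y$, so $Y\subseteq K_i$ for some $i$, and each of these instances has content $K_i$.

The query is neither flat nor regular, so it is not derivable.
\end{proof}

\begin{lemma}\label{dg}
$\Least(\sys{dg})$ is NP-hard.
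\end{lemma}
\begin{proof}
We reduce from satisfiability of a set of clauses. The worlds are $\omega$, a world $s_i$ for each variable $i$, a world $z_\ell$ for each literal $\ell$, and the clauses. Let $i(\ell)$ be the variable of $\ell$, and let $\Gamma_\ell$ be the set of clauses containing $\ell$. The oughts are
\[
\Ought(\{s_i\}\mid\{s_i\})\qquad\text{and}\qquad
\Ought(\{\omega,z_\ell\}\mid\{z_\ell,s_{i(\ell)}\}\cup\Gamma_\ell).
\]
The query is $W\setminus\{\omega\}\To\{z_\ell\mid\ell\text{ a literal}\}$.

Let $X=\{z_\ell,s_{i(\ell)}\}\cup\Gamma$ with $\Gamma\subseteq\Gamma_\ell$. We have $X\To X$ by $\sys d$, then $X\To\{z_\ell\}$ by $\sys g$, and then $Z\To Z\setminus(\{s_{i(\ell)}\}\cup\Gamma)$ for all $Z\supseteq X$ by $\sys d$. Chaining such lines by $\sys g$ over the literals of a satisfying assignment gives the query.

Conversely, we claim that every line $X\To Y$, other than an instance of the second kind of ought, has the following properties. The context contains some $s_i$, we have $Y\subseteq X$, and $X\setminus Y$ contains no $z_\ell$. Furthermore, the clauses in $X\setminus Y$ are satisfied by a set $\alpha$ of literals on distinct variables, with $z_\ell\in X$ and $s_{i(\ell)}\in X\setminus Y$ for all $\ell\in\alpha$.

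The exceptional instances can serve only as second premises of $\sys g$, since $\{\omega,z_\ell\}$ is neither a subset of their contexts nor a context itself. Rule $\sys d$ preserves the claim. If $\sys g$ combines two nonexceptional lines, they remove disjoint sets, so their sets $\alpha$ use disjoint variables and can be united. If the second premise is an instance for $\ell$, then $\alpha\subseteq\{\ell\}$. In that case $s_{i(\ell)}\in X$, provided each $s_i\in X\setminus Y$ has a literal of variable $i$ in $\alpha$. We carry this last property along as part of the claim; it holds initially and is preserved in the cases above. After the step, $s_{i(\ell)}$ is removed and $\alpha=\{\ell\}$ has all the required properties. For the query, $\alpha$ satisfies every clause.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Theorem~\ref{explicit} gives polynomial time for 32 systems. Lemmas~\ref{ceg}, \ref{seven} and~\ref{elim} add 8, 7 and 3 more. Lemmas~\ref{cf}, \ref{fg}, \ref{cdg} and~\ref{dg} give the lower bounds for the remaining 8, 4, 1 and 1 systems. The upper bounds in part 3 come from Lemma~\ref{height} for $\sys{cf}$, $\sys{cdf}$, $\sys{cef}$, $\sys{efg}$, $\sys{cefg}$, and from Lemma~\ref{elim} for $\sys{cdef}$, $\sys{defg}$, $\sys{cdefg}$.
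\end{proof}

\begin{proof}[Proof of Theorem~\ref{hidden}]
The problem is in PSPACE, since by Theorem~\ref{main} we can test all pairs $X,Y$ in turn.

For the lower bounds, modify the construction of Lemma~\ref{cf}. In (A1) for $w=m+1$, shrink $C_{m+1}$ to $\{x,y_{m+1}\}$. Add $\Ought(F\mid\{p\})$. Grade the worlds, best first, as
\[
y_{m+1},\ y_m,\ \dots,\ y_1,\ x,\ p,
\]
followed by the others in any order. All the oughts respect this grading.

If $\Lambda\models m$, we derive $C_{m+1}\To\code M$ with $\max M=m$ as before. Rules $\sys e$ and $\sys c$ give $\{x,y_{m+1}\}\To F$. Rule $\sys f$ adds $p$ to the context, and $\sys e$ gives $\{x,p\}\To F$. This is an anomaly, since $x\notin F$.

Conversely, consider a derivation of an anomaly. Again it uses only $\sys c$, $\sys e$ and $\sys f$. Lines with content other than $F$ do not depend on the new ought. They are not anomalies, because their content contains the $y_w$ of largest index in the context. Contexts containing $p$ have only the content $F$, so the two forms of 5(c) still agree.

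By induction, every line $X\To\code M$ with $m+1\in M$ has $X\subseteq\{x,p,y_{m+1}\}$. So the anomaly is a line $X\To F$ with $x\in X$. The first such line comes by $\sys c$ from two lines with content other than $F$. It is therefore derived from the oughts of Lemma~\ref{cf}, and condition (3) there gives $\Lambda\models m$. This proves part 1.

For part 2, apply the construction to
\[
\forall \xi_1\cdots\forall \xi_k\ \bigwedge_{i=1}^k(\xi_i\vee\neg \xi_i).
\]
Here $m=8k+1$, so there are $2m+5=16k+7$ worlds and $O(k^2)$ oughts, and an anomaly is derivable. Fix a derivation of one. Let $\alpha\subseteq\Lambda$ contain exactly one literal of each variable. We claim that some line has content $\code M$ with $M\cap\Lambda=\alpha$.

Suppose not. Define $\models'$ by the recursion for $\models$, except that the matrix gate is declared false at $L=\alpha$. As $\alpha$ is a minimal set satisfying that gate, $\models'$ is still monotone. As all the quantifiers are universal, $\Lambda\not\models' m$.

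Now repeat the proof of (1)--(3) in Lemma~\ref{cf} with $\models'$, for the lines leading to the first $X\To F$ with $x\in X$. Besides monotonicity and the clause for inputs, that proof uses the recursion only in ($*$), and only at $L=M\cap\Lambda$ for a content $\code M$ occurring in the derivation. None of these sets is $\alpha$, so the proof gives $\Lambda\models' m$, a contradiction. The $2^k$ choices of $\alpha$ thus require $2^k$ different lines.
\end{proof}

\end{document}
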